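# When Does a High-Resolution ODE Have a Lagrangian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-resolution ODEs of Nesterov's method can be derived from a Lagrangian together with an external force. We determine when the force can be avoided. In every dimension, a high-resolution ODE is the Euler–Lagrange equation of a regular Lagrangian if and only if the objective is a sum of univariate functions in some orthonormal basis. The obstruction is local, and it also excludes Herglotz (contact) variational principles. For small step sizes it survives all higher-order corrections to the ODE. For analytic objectives, we prove the same classification for Nesterov's algorithm itself.

## 1 Introduction

Nesterov's accelerated gradient method (NAG) minimizes smooth convex functions at the optimal rate $\mathcal O(1/k^2)$ (Nesterov, 1983). One influential explanation of this rate comes from mechanics. Su et al. (2016) found the limiting ODE of the method, and Wibisono et al. (2016) identified it as an Euler–Lagrange equation. The heavy ball method has the same limit. To tell the two methods apart, Shi et al. (2022) kept the terms of order $\sqrt s$ in the step size $s$. The resulting high-resolution ODEs (HR-ODEs) contain the gradient correction $\sqrt s\,\nabla^2 f(X)\dot X$.

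Maskan, Zygalakis and Yurtsever (2023) pointed out that no modification of the Lagrangian was known to produce this term, and introduced it as an external force. This leaves a basic question: *for which objectives is the force actually needed?* A Lagrangian may depend on time, position and velocity in an arbitrary way, so the failure of natural candidates proves nothing. In fact, one always exists in dimension one and for quadratic objectives.

Our main contribution, in Section 2, is to show that direct sums of one-dimensional problems are the only examples. In Section 3, we compute the leading term of the obstruction and show that more accurate ODE models cannot cancel it. Section 4 treats NAG itself, and Section 5 applies the results to quadratics and logistic regression. The proofs of the theorems are in the appendix.

**Problem template and notation.** The objective $f:\mathbb R^n\to\mathbb R$ is $C^\infty$ with $\|\nabla^2f\|\le L$. Convexity is not needed. We write $H=\nabla^2f(x)$ and $T_v=\partial_vH=\nabla^3f(x)[v]$, so that $T_vw=T_wv$. Commutators are denoted by $[A,B]$. We call $f$ **separable** if
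$$f(x)=\sum_{i=1}^n f_i(\langle e_i,x\rangle)$$
for some orthonormal basis $(e_i)$. Equivalently, one orthonormal basis diagonalizes $H$ at every point. We use this second form to define separability on a ball.

**High-resolution ODEs.** For $s>0$ and smooth functions $a,b$ on an open time interval $\mathbb T$, consider
$$\ddot X+\big(a(t)+\sqrt s\,\nabla^2f(X)\big)\dot X+b(t)\nabla f(X)=0. \tag{1}$$
Put $m=b-\sqrt s\,a/2$. We assume:

> **(A)** $b>0$, and either $m$ is constant on no subinterval of $\mathbb T$, or $2m\ge sL$ on $\mathbb T$.

Both polynomial families of Maskan et al. (2023) satisfy (A) for every $s>0$. They have $a=(p+1)/t$ and $b=Cp^2t^{p-2}+c\sqrt s/t$, with $C,p>0$ and $c\in\{1,p+1\}$. The two ODEs of Shi et al. (2022) have
$$(a,b)=\Big(\frac3t,\ 1+\frac{3\sqrt s}{2t}\Big)\qquad\text{and}\qquad(a,b)=\big(2\sqrt{\mu_0},\ 1+\sqrt{\mu_0s}\big),$$
where $\mu_0$ is the strong convexity modulus. In both cases $m=1$, so (A) holds for $s\le2/L$.

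**Variational equations.** An ODE $\ddot X=\Lambda(t,X,\dot X)$ is **variational** on an open set $W$ of states $(t,x,v)$ if it is equivalent there to the Euler–Lagrange equation of a smooth $\mathcal L(t,x,v)$ with $\mathcal L_{vv}$ invertible.

More generally, let $\mathcal L$ also depend on the accumulated action $z$, which ranges over an open interval. The ODE is **Herglotz-variational** on $W$ if $\mathcal L_{vv}$ is invertible and
$$\dot z=\mathcal L,\qquad \tfrac{d}{dt}\mathcal L_v-\mathcal L_x=\mathcal L_z\mathcal L_v \tag{2}$$
is equivalent to $\dot z=\mathcal L$, $\ddot X=\Lambda$. Every variational ODE is Herglotz-variational.

## 2 High-Resolution ODEs Without External Forces

The following classification is proved in Appendix A.3.

**Theorem 2.1.** *Under (A), the following are equivalent.*

1. *$f$ is separable.*
2. *Equation (1) is variational on $\mathbb T\times\mathbb R^{2n}$, with $\mathcal L_{vv}$ positive definite.*
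3. *For every $x$ in a dense subset of $\mathbb R^n$, equation (1) is Herglotz-variational near some state $(t,x,v)$.*

*If $f$ is real analytic, these are also equivalent to:*

4. *Equation (1) is Herglotz-variational on some nonempty open set.*

Thus a non-separable analytic objective admits no Lagrangian near any state, even if indefinite $\mathcal L_{vv}$ is allowed.

The proof starts from a necessary condition that does not involve $\mathcal L$. Let a dot denote the derivative along the ODE, and define
$$\Gamma=-\tfrac12\Lambda_v,\qquad \Phi=-\Lambda_x-\dot\Gamma-\Gamma^2,\qquad \mathcal DA=\dot A+[\Gamma,A]. \tag{3}$$

**Lemma 2.2.** *If the ODE is Herglotz-variational on $W$, then for all complex polynomials $\chi_1,\chi_2$,*
$$\operatorname{tr}\Big(\chi_1(\Phi)\,\big[\mathcal D\chi_2(\Phi),\,\mathcal D^2\chi_2(\Phi)\big]\Big)=0\quad\text{on }W. \tag{4}$$

For ordinary Lagrangians, this follows from the classical algebraic Helmholtz conditions (Douglas, 1941; Sarlet, 1982; Henneaux, 1982). Appendix A.2 gives a short proof that also covers (2).

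Our task is to solve (4) as an equation for $f$. We first show that the directions in which the eigenspaces of $H$ do not rotate are preserved by the dynamics. This is not sufficient, since radial functions also have that property. We then expand (4) to second order around trajectories in these directions. The expansion gives an overdetermined system for pairs of eigenvalues, which excludes all remaining non-separable cases.

## 3 Higher-Order Corrections

An HR-ODE describes NAG only up to terms of order $s$, so one might hope to restore the variational structure by changing those terms. Write $\epsilon=\sqrt s$ and consider
$$\ddot X+\big(a(t,\epsilon)+\epsilon\nabla^2f(X)\big)\dot X+b(t,\epsilon)\nabla f(X)=\epsilon^2E(t,X,\dot X,\epsilon), \tag{5}$$
where $a,b,E$ are arbitrary functions, smooth up to $\epsilon=0$, and $b(t,0)\neq0$. The next result is proved in Appendix A.4.

**Theorem 3.1.** *For (5), locally uniformly in $(t,x,v)$,*
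$$\operatorname{tr}\big(\Phi[\mathcal D\Phi,\mathcal D^2\Phi]\big)=-\frac{\sqrt s}{2}\,b(t,0)^3\,\big\|[H,T_v]\big\|_F^2+\mathcal O(s). \tag{6}$$
*If $f$ is not separable, there are states with $[H,T_v]\ne0$. For each such state and all sufficiently small $s>0$, equation (5) is not Herglotz-variational on any neighborhood of that state.*

**Remark 3.1.1.** For non-separable $f$, no regular Lagrangian depending smoothly on $\sqrt s$ can therefore reproduce the HR-ODE even up to an $\mathcal O(s)$ error. The theorem also covers the implicit-velocity ODEs $\ddot X+a\dot X+b\nabla f(X+\sqrt s\dot X)=0$ with $b(t,0)=1$ (Chen et al., 2022).

## 4 NAG as a Variational Integrator

Let $g(x)=x-s\nabla f(x)$. With momentum coefficients $\beta_k>0$, for example $\beta_k=k/(k+3)$, NAG is the two-step recursion
$$x_{k+1}=(1+\beta_k)\,y_{k+1}-\beta_k\,y_k,\qquad y_k=g(x_{k-1}),\qquad k\ge1. \tag{7}$$
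We call (7) a **variational integrator** if there are smooth functions $\mathcal L_k$ on $\mathbb R^n\times\mathbb R^n$, for all $k$ from some $k_0$ on, with invertible mixed Hessians, such that every solution satisfies
$$D_2\mathcal L_{k-1}(x_{k-1},x_k)+D_1\mathcal L_k(x_k,x_{k+1})=0,\qquad k>k_0.$$

**Theorem 4.1.** *Let $f$ be real analytic and $0<s<1/L$. For any positive momentum coefficients, NAG is a variational integrator if and only if $f$ is separable.*

The proof, in Appendix A.5, works at a fixed step size and uses no continuous limit.

**Remark 4.1.1 (Comparison with the state of the art).** Campos et al. (2023) showed that the heavy ball method is a variational integrator for every $f$, and obtained NAG by adding discrete forces. França et al. (2020) showed that NAG is not conformally symplectic for the canonical form. Their obstruction concerns that one form, and it already appears for quadratics, where discrete Lagrangians do exist. Theorem 4.1 treats all regular discrete Lagrangians and identifies exactly when forces are necessary.

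## 5 Examples

**Quadratics.** Every quadratic $f(x)=\frac12\langle x,Hx\rangle$ is separable. A Lagrangian for (1) is
$$\mathcal L=\tfrac12\langle v,Gv\rangle-\tfrac12b(t)\langle x,GHx\rangle,\qquad G=e^{\int a\,dt}\,e^{\sqrt s\,tH},$$
as for classically damped linear systems (Udwadia and Cho, 2013). Analyses restricted to quadratics therefore cannot detect the obstruction.

**Binary classification.** For nonzero samples $z_i$ and labels $l_i=\pm1$, let
$$f(x)=\frac1d\sum_{i=1}^d\log\big(1+e^{-l_i\langle z_i,x\rangle}\big).$$
This function is separable *if and only if any two samples are parallel or orthogonal*.

Sufficiency is clear. For necessity, choose $x\perp z_i$ that is not orthogonal to any sample non-parallel to $z_i$. As $\tau\to\infty$, the matrix $H(\tau x)$ tends to a positive multiple of $z_iz_i^\top$. The Hessians of a separable function commute, so the matrices $z_iz_i^\top$ commute, which gives the claim.

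A single oblique pair of samples thus rules out every local Lagrangian for (1) and every discrete Lagrangian for (7).

## 6 Related Work

The inverse problem of the calculus of variations was solved for one degree of freedom in the nineteenth century (see Darboux, 1894), and for two by Douglas (1941). Do and Prince (2021) describe progress in higher dimensions. Discrete Helmholtz conditions were developed by Bourdin and Cresson (2013) and Barbero-Liñán et al. (2018). These works provide tests for a given equation. We find all variational members of a family indexed by a function of $n$ variables.

In optimization, Zhang et al. (2021) and Morteza and Wright (2026) ask when low-resolution trajectories minimize their known action. Bravetti et al. (2019) study acceleration through contact geometry. Holanda and Cunha (2026) obtain Hessian-driven damping from a Lagrangian by doubling the variables. Theorem 2.1 shows that the original variables suffice only for separable objectives.

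For positive definite $H$, the identity $[H,T_v]\equiv0$ says that $H^{-1}$ is again a Hessian. Martínez Torres (2021) describes the analytic and the generic solutions of this equation. Lemma A.2 is the global smooth version that we need.

## 7 Conclusion

The external force used to model the gradient correction can be absorbed into a Lagrangian exactly when the problem splits into one-dimensional problems.

Our results concern regular first-order Lagrangians in the original variables, and they require all initial velocities in an open set to be reproduced. We assumed analyticity in Theorem 4.1, although it is used only in the last step of the proof. It remains open whether that assumption can be dropped, and what replaces separability for non-Euclidean HR-ODEs.

## A Appendix

### A.1 Preliminaries on Hessians

Call a ball **regular** if the eigenvalues of $H$ have constant multiplicities on it. Every nonempty open set contains one. On a regular ball, the distinct eigenvalues $\lambda,\mu,\nu,\dots$, their eigenspaces $E_\lambda$, and the orthogonal projectors $P_\lambda$ are smooth.

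The following formulas are standard for Codazzi tensors (Besse, 1987, Chapter 16). Differentiating $HP_\mu=\mu P_\mu$ gives
$$P_\mu T_vP_\mu=(\partial_v\mu)P_\mu,\qquad P_\lambda(\partial_vP_\mu)P_\mu=\frac{P_\lambda T_vP_\mu}{\mu-\lambda}\quad(\lambda\ne\mu). \tag{8}$$
The blocks in the second formula and their transposes are the only nonzero blocks of $\partial_vP_\mu$. By symmetry of $\nabla^3f$, the first formula gives
$$T_ww'=\langle w,w'\rangle\nabla\mu\qquad(w,w'\in E_\mu). \tag{9}$$

Define the subspace
$$N_x=\{v:[H(x),T_v(x)]=0\}.$$
For $v\in N_x$ we have $T_v=\sum_\mu(\partial_v\mu)P_\mu$. By (8), *all projectors are constant along any curve tangent to $N$.*

**Lemma A.1.** *Let $x$ lie in a regular ball, and let $e\in N_x\cap E_\lambda$ be a unit vector.*

*(a) At $x$, $\nabla\lambda=(\partial_e\lambda)e$. If $\dim E_\lambda\ge2$, then $\nabla\lambda(x)=0$.*

*(b) Suppose that $\lambda$ is constant on the ball and that the line $x+\tau e$ is tangent to $N$ for small $\tau$. Let $\mu\ne\lambda$ and $\delta=\lambda-\mu$. Then $P_\lambda\nabla\mu/\delta^2$ is constant along this segment. In particular, $1/\delta$ is affine in $\tau$, with slope $\partial_e\mu/\delta^2$.*

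*Proof.* (a) By (9), $\nabla\lambda=T_ee=(\partial_e\lambda)e$. If $e'\in E_\lambda$ is a unit vector orthogonal to $e$, then $(\partial_e\lambda)e'=T_ee'=0$.

(b) Fix a unit vector $w\in E_\mu(x)$. It stays in $E_\mu$ along the segment. Differentiating $(H-\lambda)P_\lambda=0$ twice in the direction $w$ gives
$$P_\lambda\nabla^4f[w,w]P_\lambda=2P_\lambda T_w(H-\lambda)^+T_wP_\lambda,$$
where $+$ denotes the pseudoinverse. Apply this to $e$, using $T_we=(\partial_e\mu)w$ and $T_ww=\nabla\mu$. With primes denoting $d/d\tau$, the result is
$$(P_\lambda\nabla\mu)'=2(\delta'/\delta)\,P_\lambda\nabla\mu.$$
This proves the first claim. Taking the inner product with $e$ gives the second. ∎

**Lemma A.2.** *If $f$ is separable on each member of a family of balls with dense union, then $f$ is separable. In particular, this holds if $[H,T_v]=0$ for all $x$ and $v$.*

*Proof.* By density and compactness of the orthogonal group, at every point we can write $\nabla^3f=\sum_i c_ie_i^{\otimes3}$ in some orthonormal basis. Call a unit vector $e$ an *axis* at $x$ if $T_e(x)=c\,ee^\top$ with $c\neq0$. Two axes at the same point are parallel or orthogonal, because $T_ee'=T_{e'}e$.

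Let $e$ be an axis at $x_0$. Near $x_0$, the matrix $T_e(x)$ has a simple eigenvalue close to $c$, with a smooth unit eigenvector $\tilde e(x)$ satisfying $\tilde e(x_0)=e$. On any ball of separability, $\tilde e$ is a fixed basis vector up to sign, so it is locally constant and is an eigenvector of $H$. By density, $\tilde e\equiv e$ is an eigenvector of $H$ on a whole ball around $x_0$. On that ball, $\partial_ef$ depends only on $\langle e,x\rangle$.

It follows that $\{x\in x_0+e^\perp:T_e(x)=c\,ee^\top\}$ is open and closed in the hyperplane $x_0+e^\perp$. So $e$ is an axis on the entire hyperplane. Non-parallel hyperplanes intersect, and hence all axes, at all points, belong up to sign to one orthonormal system $e_1,\dots,e_j$.

Integration gives $H(x)-H(0)\in\operatorname{span}\{e_ie_i^\top\}$. Each $e_i$ is an eigenvector of $H$ somewhere, and therefore of $H(0)$. Completing the system to an eigenbasis of $H(0)$ diagonalizes every $H(x)$.

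Finally, if $[H,T_v]\equiv0$, the projectors are constant on each regular ball, so $f$ is separable there. ∎

### A.2 Proof of Lemma 2.2

Fix a solution and a time $t_0$. Let $\dot\Xi=-\Gamma\Xi$ with $\Xi(t_0)=I$, and write $\tilde A=\Xi^{-1}A\Xi$. Then $\widetilde{\mathcal DA}=\frac d{dt}\tilde A$. The substitution $\xi=\Xi\eta$ turns the linearized equation $\ddot\xi=\Lambda_x\xi+\Lambda_v\dot\xi$ into $\ddot\eta=-\tilde\Phi\eta$.

We use the contact property of Herglotz flows (see Vermeeren et al., 2019). Let $\vartheta_t=dz-\langle\mathcal L_v,dx\rangle$. By (2), its value on any variation through solutions satisfies $\frac d{dt}\vartheta_t=\mathcal L_z\vartheta_t$. The flow therefore pulls $\vartheta_t$ back to $\kappa\vartheta_{t_0}$, where $\kappa=\exp\int_{t_0}^t\mathcal L_z$. Taking exterior derivatives shows that $\kappa^{-1}d\vartheta_t$ is constant on pairs of variations in $\ker\vartheta_t$.

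Every solution $\xi$ of the linearized equation lifts to exactly one such variation. Hence
$$\eta_1^\top G\dot\eta_2-\dot\eta_1^\top G\eta_2+\eta_1^\top K\eta_2$$
is constant for all solutions $\eta_1,\eta_2$. Here $G=\kappa^{-1}\Xi^\top\mathcal L_{vv}\Xi$ is symmetric and invertible, and $K(t)$ is antisymmetric. Differentiation gives
$$\eta_1^\top(K+\dot G)\dot\eta_2+\dot\eta_1^\top(K-\dot G)\eta_2+\eta_1^\top(\dot K-G\tilde\Phi+\tilde\Phi^\top G)\eta_2=0.$$
The values $\eta_i,\dot\eta_i$ are arbitrary at each time. So $K=0$, $G$ is constant, and $G\tilde\Phi G^{-1}=\tilde\Phi^\top$.

Polynomials in $\tilde\Phi$ and their time derivatives also satisfy $GAG^{-1}=A^\top$. Any three such matrices satisfy $\operatorname{tr}(ABC)=\operatorname{tr}(C^\top B^\top A^\top)=\operatorname{tr}(ACB)$. This is (4). ∎

### A.3 Proof of Theorem 2.1

**Sufficiency.** To prove 1 ⇒ 2, it suffices to treat $n=1$ and add the resulting Lagrangians. We use the classical last-multiplier construction (Darboux, 1894).

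Since $|f''|\le L$, solutions of (1) exist on all of $\mathbb T$. Fix $t_0\in\mathbb T$ and define
$$G(t,x,v)=\exp\int_{t_0}^t\big(a(\tau)+\sqrt s f''(X_\tau)\big)\,d\tau,$$
where $X$ is the solution through $(t,x,v)$. Then $G>0$ and $\dot G+\Lambda_vG=0$. Set
$$\mathcal L=\int_0^v(v-w)\,G(t,x,w)\,dw+\int_0^xG(t,y,0)\,\Lambda(t,y,0)\,dy.$$
We have $\mathcal L_{vv}=G$. The Euler–Lagrange residual $G\Lambda+v\mathcal L_{vx}+\mathcal L_{vt}-\mathcal L_x$ vanishes at $v=0$, and its $v$-derivative is $\dot G+\Lambda_vG=0$. This proves 2. The implications 2 ⇒ 3 ⇒ 4 are immediate.

**Necessity.** We prove the following local statement.

> If (1) is Herglotz-variational on a nonempty open product $\mathbb T'\times O\times V$, then $f$ is separable on some ball in $O$.

This gives 3 ⇒ 1 by Lemma A.2, and 4 ⇒ 1 by analytic continuation.

Replace $f$ by $\frac{\sqrt s}2f$, and multiply $b$ and $m$ by $2/\sqrt s$. The ODE becomes $\ddot X+(a+2H)\dot X+b\nabla f=0$, with $m=b-a$ and
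$$\Phi=T_v+mH-H^2-\big(\tfrac12\dot a+\tfrac14a^2\big)I,\qquad\mathcal DA=\dot A+[H,A]. \tag{10}$$
The left side of (4) is polynomial in $v$. Therefore (4) holds on $\mathbb T'\times O\times\mathbb R^n$, and in particular for small velocities.

Shrink $O$ to a regular ball on which $\dim N_x$ is constant. By (A), we can shrink $\mathbb T'$ and $O$ further so that $m\neq\lambda+\mu$ for all distinct eigenvalues $\lambda,\mu$. At $v=0$, the matrix $\Phi$ then takes distinct values on the spaces $E_\lambda$.

After one more shrinking, and for small $v$, the spectrum of $\Phi$ lies inside fixed disjoint closed discs, one for each $\lambda$. Let $\Pi_\lambda$ be the corresponding spectral projectors. By Runge's theorem and Cauchy's formula, each $\Pi_\lambda$ is a limit of polynomials in $\Phi$, together with all derivatives. Thus
$$\operatorname{tr}\big(\Pi_\lambda[\mathcal D\Pi_\mu,\mathcal D^2\Pi_\mu]\big)=0. \tag{11}$$

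**Step 1: $N$ is invariant.** Consider a state with $v\in N_x$ small. There $H$, $\dot H=T_v$ and $\Phi$ commute, and $H=\chi_1(\Phi)$ for some polynomial $\chi_1$. At this state,
$$\mathcal D\Phi=\dot\Phi,\qquad\mathcal D^2\Phi=\ddot\Phi+2[H,\dot\Phi].$$
Symmetric matrices satisfy $\operatorname{tr}(A[B,C])=0$. So (4), with $\chi_2(\Phi)=\Phi$, reduces to $-2\|[H,\dot\Phi]\|_F^2=0$. By (10), this means $[H,\ddot H]=0$, where
$$\ddot H=\nabla^4f[v,v]-aT_v-2T_{Hv}-bT_{\nabla f}.$$
Separating the degrees in $v$ gives
$$\nabla f\in N_x,\qquad HN_x\subset N_x,\qquad[H,\nabla^4f[v,v]]=0\quad(v\in N_x). \tag{12}$$

The map $(x,v)\mapsto[H,T_v]$ is linear in $v$ and has constant rank in $v$. Its zero set $N$ is therefore a smooth vector bundle, whose tangent spaces are the kernels of the differential of this map. The derivative of the map is $[H,\ddot H]$ along the ODE, and $[H,\nabla^4f[v,v]]$ along straight-line motion. Both vanish on $N$. Hence *solutions and straight lines that start tangent to $N$ remain tangent to $N$.*

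By (12), $N=\bigoplus_\lambda(N\cap E_\lambda)$. The dimensions of $N\cap E_\lambda=P_\lambda N$ are lower semicontinuous and have constant sum, so each is constant.

**Step 2: expansion around $N$.** Let $X$ be a solution tangent to $N$ with small velocity. Along it, $\Pi_\mu=P_\mu$ is constant and $\mathcal D\Pi_\mu=0$. Fix $\lambda\neq\mu$ and put
$$\delta=\lambda-\mu,\qquad\sigma=\lambda+\mu,\qquad u=\dot\delta/\delta+m-\sigma.$$
The eigenvalues of $\Phi$ on $E_\lambda$ and $E_\mu$ differ by $\delta u$, so $u\neq0$.

The linearized equation along $X$ is $\ddot\xi+(a+2H)\dot\xi+(2\dot H+bH)\xi=0$, and it decouples over the eigenspaces. For a constant unit vector $w\in E_\mu$, the component $\zeta=\langle\xi,w\rangle$ satisfies
$$\ddot\zeta+(a+2\mu)\dot\zeta+(2\dot\mu+b\mu)\zeta=0. \tag{13}$$

Given any solution $\zeta$ of (13), take a family of solutions $X^\varepsilon$ with $X^0=X$ and variation $\xi=\zeta w$. Using (9), define the matrices
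$$\alpha=\frac{P_\lambda T_\xi P_\mu}{\delta}=\zeta\,\frac{(P_\lambda\nabla\mu)w^\top}{\delta},\qquad\theta=\alpha+\frac{\dot\alpha}u,\qquad h=\delta(\alpha-\theta)=-\frac{\delta\dot\alpha}u.$$
By (10), the $(\lambda,\mu)$ block of $\partial_\varepsilon\Phi$ at $\varepsilon=0$ is $\delta(\dot\alpha+u\alpha)=\delta u\theta$. The same block of $\partial_\varepsilon\Pi_\mu$ is therefore $-\theta$.

We have $\mathcal D\Pi_\mu=\varepsilon Z+\mathcal O(\varepsilon^2)$ and $\mathcal D^2\Pi_\mu=\varepsilon(\dot Z+[H,Z])+\mathcal O(\varepsilon^2)$, where
$$Z=\tfrac d{dt}\partial_\varepsilon\Pi_\mu+[H,\partial_\varepsilon\Pi_\mu]+[T_\xi,P_\mu].$$
The only nonzero blocks of $Z$ with an index $\lambda$ are
$$Z_{\lambda\mu}=h-\dot\theta,\qquad Z_{\mu\lambda}=-(h+\dot\theta)^\top.$$
The coefficient of $\varepsilon^2$ in (11) now gives, with Frobenius inner products,
$$\langle\dot h,\dot\theta\rangle-\langle h,\ddot\theta\rangle=\delta\big(\|\dot\theta\|_F^2-\|h\|_F^2\big). \tag{14}$$

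**Step 3: $\partial_e\mu=0$ whenever $e\in N\cap E_\lambda$ and $\mu\ne\lambda$.** Suppose this fails for a unit vector $e$ at a point $x$. Primes denote derivatives along the line $x+\tau e$, on which all eigenspaces are constant by Step 1.

*Case A: $\dim E_\lambda\ge2$.* By Lemma A.1(a), $\lambda$ is constant, so $\delta'=-\mu'\neq0$. By Lemma A.1(b), the matrix $W=(P_\lambda\nabla\mu)w^\top/\delta^2$ is a nonzero constant along the line, and $\delta\delta''=2\delta'^2$.

Evaluate (14) at a time when $X=x$, $\dot X=\rho e$, $\zeta=1$ and $\dot\zeta=0$. Both sides are rational functions of $\rho$. They agree for small $\rho$, so we may compare them as $\rho\to\infty$.

For $j\ge1$, the $j$th time derivative of a function $\varphi(X)$ is $\varphi^{(j)}\rho^j+\mathcal O(\rho^{j-1})$, and that of $\zeta$ is $\mathcal O(\rho^{j-1})$. For $j\ge0$, the $j$th time derivative of $u$ is $(\delta'/\delta)^{(j)}\rho^{j+1}+\mathcal O(\rho^j)$. The leading terms are therefore obtained by differentiating along the line the functions
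$$\alpha=\delta W,\qquad\theta=2\delta W,\qquad h=-\delta^2W.$$
The coefficient of $\rho^2$ in (14) gives
$$0=\big(-4\delta\delta'^2+2\delta^2\delta''-4\delta\delta'^2\big)\|W\|_F^2=-4\delta\delta'^2\|W\|_F^2,$$
a contradiction.

*Case B: $\dim E_\lambda=1$.* Now $e$ extends to a smooth unit eigenvector field in $N$. Shrink the ball so that $\mu'=\partial_e\mu$ never vanishes, and set
$$\psi=1/\mu',\qquad r=\delta\psi.$$

We first show that $r(X)$ solves (13) and that $r'=1$. Embed $X$ in a family of solutions tangent to $N$ whose variation satisfies $\xi(t_0)=w$. The field $e$ is constant along each of them, so $\partial_\xi e$ does not depend on time. By (8),
$$\langle\partial_\xi e,w\rangle=\langle T_ew,\xi\rangle/\delta=\langle\xi,w\rangle/r.$$
Hence $r(X_t)=r(X_{t_0})\langle\xi,w\rangle$, which solves (13). If the initial velocities are $\rho\,e(X^\varepsilon_{t_0})$, the same formula gives $\langle\dot\xi,w\rangle=\rho/r$ at $t_0$. Then $\dot r=\rho$, so $r'=1$.

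In Step 2 we now have $\alpha=(\zeta/r)\,ew^\top$, so we may treat $\alpha,\theta,h$ as scalars. Choose $\zeta$ linearly independent of $r$, and put $\gamma=\dot r/r$. The Wronskian identity for (13) gives $\dot\alpha\neq0$ and $\ddot\alpha=-(a+2\mu+2\gamma)\dot\alpha$. Consequently,
$$y:=\frac{\dot\theta}h-1=\frac Q{\delta u},\qquad\text{where }Q=\dot u+(a+2\mu+2\gamma-u-\delta)u.$$
Equation (14) says that $\dot y=-\delta y(y+2)$. Using $\dot\delta/\delta=\gamma-\dot\psi/\psi$, we obtain
$$\dot Q=Q\Big(\frac{\dot\delta}\delta+\frac{\dot u}u-\frac Qu-2\delta\Big)=Q\Big(m-a-2\sigma-2\frac{\dot\psi}\psi\Big).$$
Thus $R=-\psi^2Q$ satisfies
$$\dot R=(m-a-2\sigma)R. \tag{15}$$

To compute $R$, write $u=\gamma-\ell$ with $\ell=\dot\psi/\psi+\sigma-m$. Equation (13) for $r$ reads $\dot\gamma+\gamma^2+(a+2\mu)\gamma=-2\dot\mu-b\mu$. Therefore
$$-Q=\dot\ell+\ell^2+(a+2\mu)\ell+2\dot\mu+b\mu+\delta u,$$
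which gives
$$\begin{aligned}R&=\psi\ddot\psi+(a+2\mu+2\sigma-2m)\psi\dot\psi+\psi^2(2\dot\sigma+C),\\ C&=(\sigma-m)(4\mu+a-m)+b\mu-\dot m.\end{aligned} \tag{16}$$

So $R$ is a polynomial of degree at most two in $v$, and (15) holds for all $v\in N_x$. The dot in (15) is the operator
$$\partial_t+\langle v,\nabla_x\rangle-\langle(a+2H)v+b\nabla f,\nabla_v\rangle.$$
Fix $t$ and put $v=\rho e$ along a line in the direction $e$. Using $1=r'=\delta'\psi+\delta\psi'$, the coefficients of $\rho^2$ and $\rho$ in $R$ are
$$A=\psi\psi'',\qquad B=(4\mu-2m)\psi\psi'+6\psi-2r\psi'.$$
The coefficients of $\rho^3$ and $\rho^2$ in (15) give $A'=0$ and $B'=(b+2\delta)A$. With $p=\psi'$, the second equation becomes
$$(4\mu-2m)(p^2+A)+8p=(b+4\delta)A. \tag{17}$$

Suppose $A\ne0$. Then $p'=A\mu'\neq0$, so $p$ ranges over an interval and $\mu$ is a nonconstant affine function of $p$. By (17), $\delta=\pi(p)$ for a polynomial $\pi$ of degree exactly three. But $r'=1$ gives
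$$A\,\frac{d\pi}{dp}+p\,\pi(p)=1,$$
whose left side has degree four. This is impossible.

Hence $A=0$, and $p$ is constant along the line. Since $\mu$ is not constant, (17) forces $p=0$. This applies at every point, so $\psi'=0$ on the ball. Then $r'=1$ gives $\lambda'=2\mu'$, and Lemma A.1(a) gives $\nabla\lambda=(2/\psi)e$. This field is constant along the lines, so $\nabla^2\lambda\,\nabla\lambda=0$. It follows that $\|\nabla\lambda\|$, and hence $\psi$, is constant on the ball.

Now $R=\psi^2(2\dot\sigma+C)$. The functions $\mu$ and $\sigma$ are affine along the line, with $\sigma'=3\mu'$. The coefficient of $\rho$ in (15) gives
$$C'=2(m-2\mu)\sigma'.$$
Differentiating once more and using (16) yields $24\mu'^2=-12\mu'^2$. This contradicts $\mu'\neq0$ and completes Step 3.

**Step 4: splitting.** By Step 3, $T_e=(\partial_e\lambda)P_\lambda$ for $e\in N\cap E_\lambda$. By (8) and $T_ve=T_ev$,
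$$(\partial_vP_\mu)e=0\qquad\text{for all }v\text{ and all }\mu\neq\lambda. \tag{18}$$
Each eigenvalue $\mu$ is of one of three types.

- If $N\cap E_\mu=0$, then $P_\mu\nabla f=0$ by (12). Differentiating and using (18) gives $P_\mu H=0$, so $\mu\equiv0$.
- If $N\cap E_\mu\ne0$ and $\dim E_\mu\ge2$, then $\mu$ is constant by Lemma A.1(a).
- If $E_\mu\subset N$ is a line, then this line is constant by (18).

Split off one univariate function for each constant line. The remainder $\tilde f$ is a function of the other coordinates whose Hessian has constant eigenvalues. Both $\Delta\tilde f$ and $\|\nabla^2\tilde f\|_F^2$ are constant, so
$$0=\tfrac12\Delta\|\nabla^2\tilde f\|_F^2=\|\nabla^3\tilde f\|_F^2+\langle\nabla^2\tilde f,\nabla^2\Delta\tilde f\rangle=\|\nabla^3\tilde f\|_F^2.$$
Thus $\tilde f$ is quadratic, and $f$ is separable on the ball. ∎

### A.4 Proof of Theorem 3.1

For (5), we have $\Gamma=\frac12(aI+\epsilon H)+\mathcal O(\epsilon^2)$ and $\Phi=S+\mathcal O(\epsilon^2)$, where
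$$S=bH+\tfrac\epsilon2(T_v-aH)-\big(\tfrac12\dot a+\tfrac14a^2\big)I$$
is symmetric. The remainders are smooth multiples of $\epsilon^2$ and may be differentiated. Since $[H,S]=\mathcal O(\epsilon)$,
$$\mathcal D\Phi=\dot S+\mathcal O(\epsilon^2),\qquad\mathcal D^2\Phi=\ddot S+\tfrac\epsilon2[H,\dot S]+\mathcal O(\epsilon^2).$$
By symmetry, $\operatorname{tr}(S[\dot S,\ddot S])=0$. The left side of (6) is therefore
$$\tfrac\epsilon2\operatorname{tr}\big([S,\dot S][H,\dot S]\big)+\mathcal O(\epsilon^2).$$
At $\epsilon=0$, the two commutators equal $b^2[H,T_v]$ and $b[H,T_v]$. Since $[H,T_v]$ is antisymmetric, this proves (6). The remaining claims follow from Lemmas A.2 and 2.2. ∎

### A.5 Proof of Theorem 4.1

Since $sL<1$, the map $g$ is a diffeomorphism with positive definite Jacobian $J=I-sH$. Each pair $(x_{k-1},x_k)$, and each pair $(y_k,x_k)$, is a global coordinate system on the space of solutions of (7).

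**Sufficiency.** Again take $n=1$, and start with $\mathcal L_0(x,x')=\frac12(x'-x)^2$. Given $\mathcal L_{k-1}$, express $D_2\mathcal L_{k-1}(x_{k-1},x_k)$ as a function $p_k(x_k,x_{k+1})$, and set
$$\mathcal L_k(x,x')=-\int_0^xp_k(w,x')\,dw.$$
The discrete Euler–Lagrange equation holds by construction. The mixed derivative of $\mathcal L_k$ is that of $\mathcal L_{k-1}$ divided by $\beta_kJ(x_{k-1})$, so it never vanishes.

**Necessity.** All indices below are sufficiently large.

**Step 1: the symplectic form.** The closed form $\omega=d\langle D_2\mathcal L_{k-1},dx_k\rangle$ does not depend on $k$, because consecutive one-forms differ by $d\mathcal L_k$ (Marsden and West, 2001). We can write
$$\omega=\sum_{i,j}(M_k)_{ij}\,dy_k^i\wedge dx_k^j$$
with $M_k(y_k,x_k)$ invertible. In particular, $\omega$ vanishes on the level sets of each iterate.

On a level set of $x_{k-2}$ we have $dx_k=(1+\beta_{k-1})dy_k$, so $M_k$ is symmetric. Substituting (7) into the expression for $\omega$ at index $k+1$ gives
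$$M_k(y_k,x_k)=\beta_kM_{k+1}(y_{k+1},x_{k+1})\,J(x_k). \tag{19}$$
All three matrices are symmetric, so they commute. Using this at indices $k$ and $k-1$ shows that $M_k(y,x)$ commutes with both $H(x)$ and $H(g^{-1}(y))$.

Since $\omega$ is closed, the tensors
$$Y=\partial_yM_k,\qquad K=\partial_xM_k,\qquad Z=\partial_x\partial_yM_k$$
are totally symmetric. Differentiating $[M_k,H(x)]=0$ gives
$$[Y_v,H]=0,\qquad[K_v,H]+[M_k,T_v]=0,\qquad[Z_{v,w},H]+[Y_v,T_w]=0. \tag{20}$$

Let $S_k(x)=M_k(g(x),x)$. Differentiate $[M_k,H(g^{-1}(y))]=0$ in $y$ at $y=g(x)$. Together with (20), this shows that *$S_k$ commutes with $H$ and with every $T_v$.*

**Step 2: directions in which $M_k$ does not depend on $y$.** Fix $x$ in a regular ball. By (20), $Y$ vanishes whenever two of its arguments lie in different eigenspaces. Hence $M_kP_\lambda$ depends on $y$ only through $P_\lambda y$.

Take $e,e'\in E_\lambda$, $w\in E_\mu$ and $w'\in E_\nu$, with $\mu,\nu\neq\lambda$. The last identity in (20) gives
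$$(\lambda-\mu)\,Z(e,e',w,w')=Y(e,e',q),\qquad q=P_\lambda T_ww'. \tag{21}$$
We claim that $Y_q=0$. If $\mu\ne\nu$, this follows by exchanging $w$ and $w'$.

If $\mu=\nu$, exchange the two pairs of vectors in (21) and use (9) to obtain
$$\langle w,w'\rangle\,Y(e,e',P_\lambda\nabla\mu)=-\langle e,e'\rangle\,Y(w,w',P_\mu\nabla\lambda).$$
Thus $Y_{P_\lambda\nabla\mu}=cP_\lambda$ and $Y_{P_\mu\nabla\lambda}=-cP_\mu$ for a scalar $c(y)$. The first identity shows that $c$ depends only on $P_\lambda y$, and the second that it depends only on $P_\mu y$. So $c$ is independent of $y$, and
$$M_k(y+\tau P_\lambda\nabla\mu,\,x)=M_k(y,x)+c\tau P_\lambda.$$
This symmetric matrix preserves $E_\lambda$ and is invertible for every real $\tau$. Hence $c=0$, proving the claim.

By symmetry of $Y$, the vector $M_k(y,x)q$ is independent of $y$. Compare $y=g(x)$ with the value of $y$ for which $x_{k+1}=x$. Equation (19) gives
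$$S_kq=\beta_k(1-s\lambda)\,S_{k+1}q\qquad\text{for }q=P_\lambda T_ww',\quad w,w'\perp E_\lambda. \tag{22}$$

**Step 3: three distinct eigenvalues.** Let $\lambda,\mu,\nu$ be distinct, let $w\in E_\nu$, and put $B=P_\lambda T_wP_\mu$. Apply (22) to the columns of $B$ and of $B^\top$. Since the symmetric matrices $S_k$ and $S_{k+1}$ commute with $B$,
$$\beta_k(1-s\lambda)S_{k+1}B=S_kB=\beta_k(1-s\mu)S_{k+1}B.$$
Therefore $B=0$.

**Step 4: two distinct eigenvalues.** Suppose that $q=P_\lambda\nabla\mu\ne0$ on a smaller ball, for some $\lambda\neq\mu$. Let $j\in\{k,k+1\}$ and $w,w'\in E_\mu$. Equation (9) and $[S_j,T_w]=0$ give
$$\langle w,w'\rangle S_jq=\langle w,S_jw'\rangle q.$$
So $S_j$ acts on $E_\mu\oplus\mathbb Rq$ as a smooth nonzero scalar $c_j$. By (22),
$$c_k=\beta_k(1-s\lambda)\,c_{k+1}. \tag{23}$$
If $P_\mu\nabla\lambda$ were nonzero, (22) would also give (23) with $\mu$ in place of $\lambda$. Hence $P_\mu\nabla\lambda=0$.

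Now consider $K$ and $Y$ for the index $j$. At $y=g(x)$, (20) shows that $K$, like $Y$, vanishes on arguments from different eigenspaces. For $v\perp E_\mu$ and a unit vector $w\in E_\mu$, it follows that
$$\partial_vc_j=K(v,w,w)+Y(Jv,w,w)=0.$$
By (23), $\partial_v\lambda=0$ for these $v$ as well. So $\lambda$ is constant on the ball.

Step 3 and (9) now give $E_\lambda\subset N$. Fix a point $x_0$ in the ball and put $e=q(x_0)/\|q(x_0)\|$. The integral curve of $x\mapsto P_\lambda(x)e$ through $x_0$ is tangent to $N$. So $P_\lambda$ is constant on it, and the curve is the line $x_0+\tau e$.

By Lemma A.1(b), for a unit vector $w\in E_\mu(x_0)$ and all small $\tau$,
$$\big(\lambda-\langle w,H(x_0+\tau e)w\rangle\big)(A_0+A_1\tau)=1,$$
with constants $A_0$ and $A_1\ne0$. By analyticity, this holds for every real $\tau$, which is impossible at $\tau=-A_0/A_1$.

Therefore $P_\lambda\nabla\mu=0$ whenever $\lambda\neq\mu$. Together with (9) and Step 3, this gives $[H,T_v]=0$ on every regular ball, and hence everywhere. Lemma A.2 completes the proof. ∎
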